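# On the Threshold for Elementary Trapping Sets to Be Layered Supersets of Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi and Banihashemi found by enumeration that most small elementary trapping set (ETS) structures of variable-regular LDPC codes are layered supersets (LSS) of cycles, i.e., they can be grown from a cycle one variable node at a time. In this paper, we determine how far this observation extends. Fix the variable degree $d\ge3$ and the girth $g\ge6$, and count the connected leafless structures of the $(a,b)$ class up to isomorphism. We prove that, as $a\to\infty$, the fraction that are LSSs of some cycle (chords allowed) is $e^{-\mu}+o(1)$, uniformly for $0\le b<(d-2)a$, where
$$\mu=\binom d3\,a\left[(d-1)!\left(\frac b{da}\right)^{d-2}\right]^6 .$$
The property thus has a threshold at $b\asymp a^{1-1/(6(d-2))}$. When $\mu$ is bounded, almost every structure is an LSS of a cycle exactly when it avoids one configuration of seven variable nodes. In the same range, the shortest generating cycle of almost every LSS structure contains at least $a/(400d^2\ln d)$ variable nodes. For $d\ge4$, it contains at most $(\alpha_d+o(1))a$, where $\alpha_d\sim1/(2d^2)$ is explicit. We also find the threshold when any bounded number of nodes may be added at each step.

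## I. Introduction

The error floor of a low-density parity-check (LDPC) code is largely caused by trapping sets of its Tanner graph. These are sorted into $(a,b)$ classes by their size $a$ and their number $b$ of unsatisfied check nodes. Elementary trapping sets (ETS), in which every check node has degree one or two, are regarded as the most harmful. Exhaustive searches for them rest on descriptions of how they can be built from simpler pieces.

Karimi and Banihashemi [1] listed the non-isomorphic ETS structures of small classes for variable degrees $3$ to $6$. They found that most are layered supersets (LSS) of short cycles, and marked those that are LSSs of no cycle by "NA". Hashemi and Banihashemi [2] reached the NA structures from seeds more complex than cycles. They later showed that every leafless structure can be grown from a chordless cycle if whole paths and lollipops may also be added [3]. Dehghan and Banihashemi [4] determined the asymptotic multiplicity of a fixed structure in random codes.

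To our knowledge, the proportion of NA structures in a class has been studied only by enumeration. In this work, we ask in which large classes the LSS structures remain the majority. For fixed variable degree $d$ and girth, we find their asymptotic proportion in every class (Theorem 1). It falls from one to zero when $b$ is of order $a^{5/6}$, $a^{11/12}$, $a^{17/18}$ and $a^{23/24}$ for $d=3,4,5,6$, respectively. If each step may add fewer than $h$ nodes, the exponent becomes $1-1/(3h(d-2))$. For $b\le a^{1-\varepsilon}$, we also find how many nodes are missed by the best cycle (Theorem 2). Up to and at the threshold, the shortest generating cycle typically has length linear in $a$, and we determine this length within a factor $O(\ln d)$ (Theorem 3). As in the tables of [1], we count structures, not their occurrences in a particular code.

The obstruction behind the threshold resembles the "spiders" that obstruct Hamilton cycles in random graphs with bounded minimum degree, studied by Bollobás *et al.* [5]. The main task is to prove that there is typically no other obstruction. Robinson and Wormald [6] introduced small subgraph conditioning to prove that random regular graphs are Hamiltonian. Janson [7] gave the general form of the method, and Garmo [8] applied it to shorter cycles. Robinson and Wormald [9] also found Hamilton cycles through $o(\sqrt a)$ randomly prescribed edges. At our threshold, the cycle must pass through about $a^{2/3}$ prescribed paths, in a graph that is not regular. We surround each irregularity by a bounded tree, and randomize the route of the cycle there so that every edge leaving the tree is used with the same probability as an ordinary edge. The irregularities then make no contribution to the limiting second moment.

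Section II contains the definitions. In Section III, we reduce the counting of non-isomorphic structures to the pairing model. Section IV gives a general result on long cycles, which is applied to the LSS property in Section V. The main theorems are proved in Section VI, and Section VII concludes the paper.

## II. Definitions and Notations

Fix the variable degree $d\ge3$, an even girth $g\ge6$, and an integer $h\ge2$. The *normal graph* of an ETS has the variable nodes as its nodes and the degree-2 check nodes as its edges. Following [1], we consider connected leafless ETSs. An *$(a,b)$ structure* is thus an isomorphism class of connected graphs $H$ with $a$ nodes, $(da-b)/2$ edges, all degrees in $[2,d]$, and no cycle shorter than $g/2$. We assume that $da-b$ is even and $0\le b<(d-2)a$. (The class $b=(d-2)a$ contains only the cycle.)

A node of $H$ is *deficient* if its degree is less than $d$. There are at most $b$ such nodes. A *branch node* has degree at least 3. A *thread* is a path between branch nodes whose inner nodes, if any, have degree 2. The *profile* of $H$ is $(n_2,\dots,n_d)$, where $n_k$ is the number of nodes of degree $k$. We write $s=n_2$.

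Let $\mathcal T$ be the family of node sets that induce connected subgraphs of $H$ with minimum degree at least 2. A set $\mathcal S$ is an *$h$-LSS* of a cycle $\mathcal C$ if there is a sequence
$$V(\mathcal C)=\mathcal S^{(0)}\subset\cdots\subset\mathcal S^{(j)}=\mathcal S,\qquad j\ge0,$$
in $\mathcal T$ in which each step adds fewer than $h$ nodes. The cycle may have chords, as in the tables of [1]. The case $h=2$ is the LSS property. We denote by $\Delta(H)$ the least number of nodes missed by an $h$-LSS of a cycle of $H$.

A *tripod* consists of a node $v$ and three disjoint paths, called *legs*. Each leg has $h$ nodes, all of degree 2 in $H$, and has an end adjacent to $v$. The number of tripods is denoted by $X$.

**Lemma 1.** *An $h$-LSS of a cycle misses an entire leg of every tripod.*

*Proof.* A member of $\mathcal T$ that contains a degree-2 node contains both of its neighbors. It therefore contains all or none of a leg. No step can add a whole leg, so every leg that meets the final set lies on the cycle. The cycle then uses the edge from that leg to $v$, which is possible for at most two legs. ∎

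**Example 1.** Let $d=3$ and $h=2$. Join two nodes by three threads, each with two inner nodes. This $(8,6)$ structure contains a tripod, and is one of the NA structures of [1].

We put
$$\mu=\binom d3a\left[(d-1)!\left(\frac b{da}\right)^{d-2}\right]^{3h},\qquad \nu=\binom d3a\left(\frac{2s}{da}\right)^{3h}. \tag{1}$$
The letters $c,C$ denote positive constants that depend only on the fixed parameters. "Almost all" refers to a fraction tending to one, and "a.a.s." to a probability tending to one.

In the *pairing model*, a node of degree $k$ is a *cell* of $k$ *points*. A uniformly random perfect matching $P$ of all $M$ points defines a multigraph. Loops and double edges count as cycles of length 1 and 2. The number of pairings is
$$N(M)=(M-1)!!\sim\sqrt2\,(M/e)^{M/2}.$$
For cell sizes in $[2,d]$, we use the following standard facts.

- **(P1)** Any $j$ given disjoint pairs occur with probability at most $(e/M)^j$. For fixed $j$, the probability is $(1+o(1))M^{-j}$.
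- **(P2)** The numbers of cycles of fixed lengths are asymptotically independent Poisson variables with bounded means [10]. Hence the girth is at least $g/2$ with probability bounded away from zero.
- **(P3)** If the fraction of cells of size 2 tends to zero, the multigraph is a.a.s. connected [11, Theorem 2.2].

## III. Non-isomorphic Structures of Large ETSs

Let $\Gamma$ be the group of permutations of the points that map cells to cells. Let $\operatorname{Aut}P$ be the stabilizer of $P$ in $\Gamma$. Estimates of the following kind go back to Bollobás [12] and to McKay and Wormald [13].

**Lemma 2.** *Consider $n$ cells with sizes in $[2,d]$, of which $o(n)$ have size 2. Then $\mathbb E|\operatorname{Aut}P|=O(1)$, and the expected number of automorphisms that move a cell is $o(1)$.*

*Proof.* Suppose that $\varphi$ moves $t$ cells, in $f$ cycles. We sum over its action on the cells, its action on the moved points (boundedly many choices per point), and the pairs that contain moved points. By (P1), each such pair is given weight $C/n$.

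A pair with a moved point and with both ends in fixed cells is a loop, or is parallel to another such pair. The total weight of the choices of these pairs is at most $(1+C/n)^n(1+C/n^2)^{n^2}=O(1)$.

The points of the moved cells form orbits of lengths $l\ge2$, and $P$ matches each orbit with an orbit. There are three possibilities.

- The partners lie in one fixed cell. The weight is at most $C^ln^{1-l}\le C^ln^{-l/2}$.
- The orbit is matched with itself, necessarily by $\varphi^{l/2}$. The weight is at most $C^ln^{-l/2}$.
- The orbit is matched with another orbit in the moved cells. There are at most $dt$ choices, so each of the two orbits receives weight at most $C^lt^{1/2}n^{-l/2}$.

A cycle of $j\ge2$ cells of size $k$ can be chosen in at most $n_k^j$ ways. It has at most $k$ orbits, of total length $jk$. The order of the cycles is immaterial, which gives a factor $1/f!\le e^tt^{-f}$. As $t\le n$, each cycle thus contributes at most
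$$C^jn_k^j\,t^{k/2-1}n^{-jk/2}\le C^j(n_k/n)^j\,n^{-(j-1)(k/2-1)}\le(C\epsilon_n)^j,$$
where $\epsilon_n=\max(n_2/n,\,n^{-1/4})\to0$. There are at most $C^t$ lists of cycle lengths and cell sizes. The expected number of automorphisms that move $t$ cells is therefore $O((C\epsilon_n)^t)$. Summing over $t$ proves both claims. ∎

Consider a profile with $s<a$ and degree sum $M$. Let $H^*$ be the following random graph. Take a uniform pairing $P$ on the cells of the branch nodes alone, which has $m=M/2-s$ pairs. Subdivide the $i$th pair $\ell_i$ times, where $\ell$ is uniform among the nonnegative integer vectors with sum $s$.

**Lemma 3.** *Let $\mathcal Q$ be an isomorphism-invariant property, and consider the structures with a given profile, where $s<a$ and $a$ is large.*

*(i) If $s=o(a)$, the fraction with $\mathcal Q$ differs by $o(1)$ from the probability of $\mathcal Q$ in the pairing model conditioned on girth at least $g/2$.*

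*(ii) The fraction with $\mathcal Q$ is at most $C\max_P\Pr(H^*\in\mathcal Q\mid P)$.*

*(iii) The number of structures lies between $cW/a$ and $CW$, where $W=N(M)/\prod_kn_k!\,(k!)^{n_k}$.*

*Proof.* The number of orbits of a finite group on a set is the sum of the stabilizer sizes divided by the order of the group. An automorphism of a simple pairing that fixes all the cells is the identity. Part (i) thus follows from Lemma 2, (P2) and (P3).

Call $(P,\ell)$ *admissible* if $H^*$ is connected and has girth at least $g/2$. This has probability at least $c$. To see this, pass to a subsequence. If $a-s\to\infty$, apply (P2) and (P3) to $P$. If $a-s$ is bounded, one of the boundedly many pairings is connected, and a.a.s. all $\ell_i\ge g/2$.

The structures are the orbits of admissible couples $(P,\ell)$, whose stabilizers have size between $1$ and $|\operatorname{Aut}P|$. Lemma 2 now gives (ii). It also shows that the number of structures is within constant factors of
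$$\frac{N(2m)\binom{s+m-1}{s}}{\prod_{k\ge3}n_k!\,(k!)^{n_k}}=W\prod_{i=0}^{s-1}\frac{2m+2i}{2m+2i+1}.$$
The last product lies in $[2m/M,1]$, which proves (iii). ∎

**Lemma 4.** *If $b=o(a)$, almost all $(a,b)$ structures satisfy*
$$\nu^{1/(3h)}=(1+o(1))\,\mu^{1/(3h)}+o(1).$$
*If $b/a$ is bounded away from zero, then so is $s/a$ for almost all structures.*

*Proof.* For $y>0$, give the $a$ nodes independent degrees $d-j$, where
$$\Pr(j)\propto \frac{d!}{(d-j)!}\,y^j,\qquad 0\le j\le d-2.$$
Conditioned on the values of $j$ summing to $b$, each profile has probability proportional to $W$. The law of $j$ is log-concave, and hence so is the law of the sum. We can thus choose $y$ so that $b$ is a mode of the sum. The conditioning event then has probability at least $1/(da)$.

Hoeffding's inequality gives $b=a\,\mathbb Ej+O(a^{2/3})$. Together with Lemma 3(iii), it also shows that
$$|s-a\Pr(j=d-2)|\le a^{2/3}$$
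for all but a fraction $O(a^2\exp(-2a^{1/3}))$ of the structures.

If $b/a$ is bounded away from zero, then so are $y$ and $\Pr(j=d-2)$. If $b=o(a)$, then $y\to0$, $\mathbb Ej\sim dy$, and $\Pr(j=d-2)\sim(d!/2)y^{d-2}$. In this case,
$$\frac{2s}{da}=(1+o(1))(d-1)!\left(\frac b{da}\right)^{d-2}+O(a^{-1/3}).$$
Multiplying by $a^{1/(3h)}\le a^{1/6}$ completes the proof. ∎

## IV. Cycles in Balanced Pairing Models

In this section, we fix $\alpha\in(0,1]$ and put $p=2\alpha/d$. A *state* of a cell is a set of disjoint pairs of its points, called *links*. Each cell has a probability law on its states, and is of one of two kinds.

- An *ordinary* cell has $d$ points. Under its law $\omega$, it has one uniformly random link with probability $\alpha$, and no link otherwise.
- A *special* cell has a bounded number of points. Its law is arbitrary, subject to the *balance condition* that each point is linked with probability exactly $p$.

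We consider $n$ ordinary cells and $o(n)$ special cells, with an even total number $M$ of points. Let $\sigma$ be an independent choice of states, and let $\sigma_x$ indicate that point $x$ is linked. We say that $\sigma$ *fits* $P$ if the linked points are paired among themselves, and these pairs form a single cycle with the links. A choice without links fits every pairing. In the *planted model*, we draw $\sigma$ and then a uniform pairing that it fits.

**Proposition 1.** *Let $\mathcal E$ be a set of couples $(\sigma,P)$ with planted probability $1-o(1)$. Then a.a.s. a uniform pairing $P$ has a loop at an ordinary cell, or is fitted by some $\sigma$ of positive probability with $(\sigma,P)\in\mathcal E$.*

The proof needs an entropy inequality. We write $D(\cdot\|\cdot)$ for relative entropy and identify a Bernoulli law with its mean. Let $q^*$ be the law of two independent Bernoulli variables with mean $p$.

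**Lemma 5.** *There is $\kappa<2$ with the following property. For a law $\zeta$ on couples $(\sigma,\sigma')$ of states of an ordinary cell, let $\zeta_x$ be the law of $(\sigma_x,\sigma'_x)$. Then*
$$\sum_xD(\zeta_x\|q^*)\le\kappa\,D(\zeta\|\omega\otimes\omega).$$

*Proof.* We first prove $\sum_xD(\zeta_x\|p)\le\kappa D(\zeta\|\omega)$ for a law $\zeta$ on single states. Let $\kappa_0=d\ln d/\ln d!$, which is less than 2. By the permanent bound of Bristiel and Caputo [14, Corollary 1.14], a uniform permutation $\tau$ of $d$ elements satisfies
$$\mathbb E\prod_xf_x(\tau(x))\le\prod_x\big(\mathbb Ef_x(\tau(x))^{\kappa_0}\big)^{1/\kappa_0}\qquad\text{for all }f_x\ge0.$$
For $\alpha=1$, realize the link as $\tau^{-1}\{1,2\}$, and let $f_x^{\kappa_0}$ be the density of $\zeta_x$ with respect to the Bernoulli law $p$. The variational inequality $\mathbb E_\zeta F\le D(\zeta\|\omega)+\ln\mathbb E_\omega e^F$, with $F=\sum_x\ln f_x$, gives the claim with $\kappa_0$.

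For $\alpha<1$, suppose that $\zeta$ has a link with probability $t$. Let $D_0$ be the relative entropy of the conditional law of this link with respect to the uniform law. Then $D(\zeta\|\omega)=tD_0+D(t\|\alpha)$. By convexity and the case $\alpha=1$,
$$\sum_xD(\zeta_x\|p)=\sum_xD(\zeta_x\|2t/d)+d\,D(2t/d\|p)\le\kappa_0tD_0+d\,D(2t/d\|p).$$
The functions $d\,D(2t/d\|p)$ and $D(t\|\alpha)$ vanish, with their derivatives, at $t=\alpha$. Their second derivatives are $2/(t(1-2t/d))$ and $1/(t(1-t))$. Their ratio therefore extends to a continuous function on $[0,1]$ that is everywhere less than 2. This proves the claim for single states.

For couples, apply the claim to $\sigma$, and to $\sigma'$ conditioned on $\sigma$. By convexity, conditioning $\sigma'_x$ only on $\sigma_x$ cannot increase its average relative entropy. The chain rule now gives the lemma. ∎

We use small subgraph conditioning in the following form [7], [15, Theorem 4.1]. Let $Y\ge0$ have mean 1, let $Z_1,Z_2,\dots$ be nonnegative integer variables, and let $\lambda_k>0$, $\delta_k\ge-1$. Suppose that:

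- (a) the $Z_k$ converge jointly to independent Poisson variables with means $\lambda_k$;
- (b) the joint factorial moments satisfy $\mathbb E[Y\prod_k(Z_k)_{j_k}]\to\prod_k(\lambda_k(1+\delta_k))^{j_k}$;
- (c) $\limsup\mathbb EY^2\le\exp(\sum_k\lambda_k\delta_k^2)<\infty$.

Then $Y$ converges in distribution, jointly with the $Z_k$. Its limit is almost surely positive on the event that the limits of all $Z_k$ with $\delta_k=-1$ vanish.

*Proof of Proposition 1.* A uniform pairing of the $x$ ends of $x/2$ disjoint paths joins them into one cycle with probability
$$\eta(x)=\frac{(x-2)!!}{(x-1)!!}\sim\sqrt{\frac{\pi}{2x}}.$$
Put $\eta(0)=1$. If $\sigma$ has $u$ linked points, it fits $P$ with probability $\psi(\sigma)=\eta(u)N(u)N(M-u)/N(M)$. Define
$$Y(P)=\mathbb E_\sigma\frac{\mathbf 1\{\sigma\text{ fits }P\}}{\psi(\sigma)}.$$
This is the density of the planted law of $P$, so $\mathbb EY=1$. Let $Z_k$ count the $k$-cycles that pass only through ordinary cells. Condition (a) holds with $\lambda_k=(d-1)^k/(2k)$, by the usual moment calculation from (P1).

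*Short cycles.* The indicators of two points of an ordinary cell have correlation
$$\rho=\frac{1/(d-1)-p}{1-p},\qquad|\rho|\le\frac1{d-1}.$$
The matrix $\Pi_{ij}=\Pr(\sigma_y=j\mid\sigma_x=i)$ has eigenvalues $1$ and $\rho$. Except with superpolynomially small probability, the frequencies of the ordinary states are within $n^{-1/3}$ of $\omega$. Fix such a $\sigma$.

In the planted model, $j$ given linked pairs and $j'$ given unlinked pairs occur with probability $(1+o(1))u^{-j}(M-u)^{-j'}$. The exception is when the linked pairs close a cycle with the links, and then the probability is zero. Summing over the patterns of linked and unlinked pairs around a cycle, and omitting the all-linked pattern, we find that the planted mean of $Z_k$ tends to
$$\frac{(d-1)^k\operatorname{tr}\Pi^k-1}{2k}=\lambda_k(1+\delta_k),\qquad\delta_k=\rho^k-(d-1)^{-k}.$$
The calculation factors over disjoint cycles. A union of overlapping cycles has more edges than nodes and contributes $O(1/n)$. This proves (b). We can have $\delta_k=-1$ only for $k=1$. Since $1-\rho=(d-2)/((d-1)(1-p))$, summing three logarithmic series gives
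$$\exp\Big(\sum_k\lambda_k\delta_k^2\Big)=\frac1{\sqrt{1-(d-1)\rho^2}}\cdot\sqrt{\frac{d-2}{d-1}}\cdot\frac1{1-p}. \tag{2}$$

*Second moment.* For independent $\sigma,\sigma'$, we have $\mathbb EY^2=\mathbb E\Lambda$, where
$$\Lambda=\frac{\Pr(\sigma\text{ and }\sigma'\text{ both fit }P)}{\psi(\sigma)\psi(\sigma')}.$$
Divide the points into four classes according to $(\sigma_x,\sigma'_x)$. Let the class sizes be $m_{ij}$, and let $I$ be the mutual information of the table $q=(m_{ij}/M)$. If both choices fit, then $m_{11}$ is even and $P$ pairs the points within their classes. Given the latter event, let $Q$ be the probability that both choices form single cycles. By Stirling's formula,
$$\Lambda=\mathbf 1\{m_{11}\text{ even}\}\;A\,e^{MI/2}\,\frac{Q}{\eta(u)\eta(u')}, \tag{3}$$
where $A=O(1)$ always, and $A\to\sqrt2$ when all $m_{ij}\to\infty$.

Suppose that $m_{10},m_{01}>0$, and let $w$ be the number of links of $\sigma$ that lie inside class $11$. The pairing of that class must close no cycle with these links. Expose it by repeatedly pairing an end of a path whose two ends are in class $11$. Each step that closes no cycle reduces the number of such paths by one. Once class $11$ is paired, classes $10$ and $01$ must independently join the resulting paths into single cycles. Hence
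$$Q\le\eta(m_{10})\,\eta(m_{01})\prod_{i=0}^{w-1}\frac{m_{11}-2i-2}{m_{11}-2i-1}. \tag{4}$$
In probability, $q\to q^*$ and $2w/m_{11}\to1/(d-1)$. The product in (4) is then $\eta(m_{11})/\eta(m_{11}-2w)$. Thus the right side of (4), divided by $\eta(u)\eta(u')$, tends in probability to the product of the last two factors of (2).

Let $S=\sum_x(\sigma_x-p)(\sigma'_x-p)$. It is a sum over the cells of independent bounded terms, which are centered by the balance condition. Its variance is $(1+o(1))Mp^2(1-p)^2(1+(d-1)\rho^2)$. A Taylor expansion of $I$ and the central limit theorem give
$$\frac{MI}2=\frac{S^2}{4Mp^2(1-p)^2}+o_{\Pr}(1)\ \longrightarrow\ \frac{1+(d-1)\rho^2}{4}\,\xi^2$$
in distribution, where $\xi$ is standard normal. An ordinary cell contributes each of the values 1 and 2 to $m_{11}$ with positive probability. By characteristic functions, the parity of $m_{11}$ is therefore asymptotically uniform and independent of $\xi$. We have
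$$\tfrac12\cdot\sqrt2\cdot\mathbb E\exp\big((1+(d-1)\rho^2)\xi^2/4\big)=\big(1-(d-1)\rho^2\big)^{-1/2},$$
which is the first factor of (2). Condition (c) thus follows once we justify taking expectations in the limit.

*Uniform integrability.* Put $\Phi(v)=D(q^*+v\|q^*)$. For each $\epsilon>0$, there is $C$ such that, on the domain of $\Phi$,
$$\Phi(v+v')\le(1+\epsilon)\Phi(v)+C|v'|^2. \tag{5}$$
Indeed, $\Phi$ is bounded, so counterexamples with $C\to\infty$ would have $v'\to0$. By continuity and positivity of $\Phi$, they would also have $v\to0$. But near zero, $\Phi$ is asymptotic to a positive definite quadratic form, and such a form satisfies (5) with $\epsilon/2$.

Write $q=q^*+v_0+v_1$, where $v_0$ and $v_1$ are the centered contributions of the ordinary and special cells. They are independent. If $\hat\zeta$ is the empirical law of the couples of ordinary states, convexity and Lemma 5 give $M\Phi(v_0)\le\kappa nD(\hat\zeta\|\omega\otimes\omega)$. Since $I\le\Phi(v_0+v_1)$,
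$$MI\le(1+\epsilon)\kappa\,nD(\hat\zeta\|\omega\otimes\omega)+CM|v_1|^2.$$
For the empirical law of $n$ samples on a fixed finite set, $\mathbb Ee^{\theta nD}$ is bounded for each $\theta<1$. For two outcomes this follows from Chernoff's bound $\Pr(nD\ge x)\le2e^{-x}$, and in general by induction with the chain rule. By the balance condition, $Mv_1$ is a sum of $o(n)$ independent bounded vectors with mean zero. Hoeffding's inequality then gives $\mathbb E\exp(CM|v_1|^2)=O(1)$ for every fixed $C$. Choosing $(1+\epsilon)^2\kappa<2$, we obtain
$$\mathbb Ee^{(1+\epsilon)MI/2}=O(1).$$

By (4), the last factor of (3) is bounded when $m_{10},m_{01}\ge p(1-p)M/2$. It is always $O(n)$, and the exceptional event has exponentially small probability. That event is therefore negligible by Hölder's inequality, and the rest is uniformly integrable. This proves (c).

Finally, let $\mathcal B$ be the set of pairings for which there is no $\sigma$ as in the proposition. Its planted probability is $\mathbb E[Y\mathbf 1_{\mathcal B}]=o(1)$. For every $\epsilon>0$,
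$$\Pr(\mathcal B,\ Z_1=0)\le o(1)+\Pr(Y\le\epsilon,\ Z_1=0).$$
By small subgraph conditioning, the upper limit of the last term tends to zero with $\epsilon$. ∎

## V. Layered Superset Property of Large ETSs

For $d\ge4$, define
$$\beta_d=\max_{0\le y\le1}y^{d-3}\big(d-1-(d-2)y\big)=\frac{(d-1)^{d-2}(d-3)^{d-3}}{(d-2)^{2d-5}},\qquad\alpha_d=\frac{d(\beta_d-1)}{d\beta_d-2}.$$
We have $\alpha_d<1$, and $\alpha_d\sim1/(2d^2)$ as $d\to\infty$.

**Proposition 2.** *Fix $\varepsilon>0$. Let $\alpha=1$ if $d=3$, and fix $\alpha\in(\alpha_d,1)$ if $d\ge4$. Consider the pairing model for a profile with at most $a^{1-\varepsilon}$ deficient nodes, conditioned on girth at least $g/2$. There is an integer variable $L\ge0$ with $\mathbb EL=O(\nu s/a)$ such that a.a.s.:*

*(i) $\Delta(H)\ge hX-CL$;*

*(ii) some cycle with $(\alpha+o(1))a$ nodes has an $h$-LSS that misses at most $hX+CL$ nodes.*

*Proof.* By (P2), we may work without the conditioning and prove that a.a.s. $H$ is not simple or satisfies (i) and (ii).

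*Step 1: Exposing the irregularities.* Let $r=\lfloor1/\varepsilon\rfloor+1$. Choose $J$ with $(d-1)^{-(J-1)}\le p$, and put $R=rJ+2$. Let $B$ be the set of nodes within distance $R$ of a deficient node.

By (P1), the expected number of connected subgraphs with a bounded number $v$ of nodes, $f$ edges and $i$ deficient nodes is $O(a^{v-f-i\varepsilon})$. If a component of $H[B]$ had more than $r$ deficient nodes, then $r+1$ of them would lie in a connected subgraph with at most $(r+1)(2R+1)$ nodes. A.a.s. this does not happen, so the components have bounded size. Each contains a deficient node, and the same estimate shows that a.a.s. each is a tree.

Expose only the edges with an end at distance less than $R$ from a deficient node. They form a graph $F$ on $B$. Given $F$, the remaining points are paired uniformly. We fix an outcome in which every component of $F$ is a tree with at most $r$ deficient nodes.

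In each component $T$ of $F$, define a *core*. Start with the deficient nodes and their neighbors. While two components of the core are at distance at most $2J$ in $T$, add the path between them. This happens at most $r-1$ times, so the core stays within distance $1+(r-1)J$ of the deficient nodes.

The *shield* of a core component $K$ consists of the nodes of $T$ at distances $1,\dots,J$ from $K$. The shields are disjoint from each other and from the core. Their nodes have degree $d$, and all their edges are exposed.

Call $K$ *heavy* if it has more than $3h$ nodes of degree 2. Let $C_0$ bound the sizes of the core components. Let $L$ count the subtrees of $H$ with at most $C_0$ nodes that contain more than $3h$ nodes of degree 2. There are at most $L$ heavy components, and
$$\mathbb EL=O\big(a(s/a)^{3h+1}\big)=O(\nu s/a).$$
Every tripod lies in a core component. A heavy component has boundedly many tripods. Any other component has at most one, since it is a tree and the legs use all its degree-2 nodes. Lemma 1 now gives (i).

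*Step 2: Routing through the core.* Call a thread *long* if it has at least $h$ inner nodes. A component $K$ that is not heavy has at most three long threads. We *prescribe* all of them, unless there are three with a common end. In that case they form a tripod, each has exactly $h$ inner nodes, and we prescribe two. In a heavy component, we prescribe none.

The *arms* of a branch node of $K$ are its threads in $K$ and its edges leaving $K$. We select a set of arms that contains every prescribed thread and has exactly two arms at each branch node. To do so, root $K$ at a node that meets two prescribed threads if there is one, and otherwise at any branch node. At most three threads are prescribed, so every other branch node has at most one prescribed thread leading away from the root.

Select two arms at the root, including the prescribed ones, and proceed downwards. If the parent arm of a branch node is selected, select one more arm. Otherwise, select two of its other arms. In both cases the prescribed arm can be included.

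*Step 3: Balancing.* We continue the selection at random through the shield. At distances $1,\dots,J-1$ from $K$, a node selects one uniform child edge if its parent edge is selected, and none otherwise. The parent edge of a node at distance $J$ is then selected with some probability $x\le(d-1)^{-(J-1)}\le p$.

A node at distance $J$ also selects one uniform child edge if its parent edge is selected. Otherwise, it selects two uniform child edges with probability $\gamma$, and none with probability $1-\gamma$. Each child edge is selected with probability
$$\frac{x+2\gamma(1-x)}{d-1}.$$
This is at most $p$ for $\gamma=0$. It is at least $(2-p)/(d-1)\ge p$ for $\gamma=1$. We choose $\gamma$ to make it equal to $p$.

Partition $T$ into pieces, namely the core components with their shields and the remaining single nodes. Give each single node the law $\omega$. Every point leaving a piece is selected with probability $p$. The pieces form a tree, so we can sample them in turn, each conditioned on the status of the edge to its parent, without changing their laws.

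Every node of $T$ now has zero or two selected points. Since $T$ is a tree, the selection consists of disjoint paths between unexposed points. Regard the unexposed points of $T$ as one cell, and these paths as its links. This is a special cell in the sense of Section IV. For each of its states, fix one selection that produces it. The nodes outside $B$ are the ordinary cells.

A nonempty choice of states that fits the remaining pairing defines a cycle $\mathcal C$ of $H$. It contains all the branch nodes of the core and all the prescribed threads.

*Step 4: Growing the cycle.* Let the *closure* of $\mathcal C$ be obtained by repeatedly adding a node that has at least two neighbors in the current set. We claim that in the planted model, a.a.s. $\mathcal C$ has $(\alpha+o(1))a$ nodes and its closure misses $o(a)$ nodes. The first assertion is the law of large numbers. It implies the second for $d=3$.

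For $d\ge4$, we use the tree recursion familiar from bootstrap percolation [16]. Given $\sigma$, the unlinked points are paired uniformly. Asymptotically, a fraction $\theta=d(1-\alpha)/(d-2\alpha)$ of them lie in ordinary cells without a link, and the rest lie in ordinary cells on $\mathcal C$. Explore to a fixed depth from an ordinary cell without a link, stopping at cells on $\mathcal C$. The exploration converges to a branching process. In this process, let $y_i$ be the probability that a child is not absorbed within $i$ rounds using only its descendants. Then $y_0=\theta$ and
$$y_{i+1}=\theta\Pr\big(\operatorname{Bin}(d-1,1-y_i)\le1\big)=\theta y_i^{d-2}\big(d-1-(d-2)y_i\big)\le\theta\beta_d\,y_i.$$
The condition $\alpha>\alpha_d$ is equivalent to $\theta\beta_d<1$. Hence $y_i\to0$, and the expected number of nodes outside the closure is $o(a)$. Markov's inequality proves the claim.

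By Proposition 1, in the uniform model, a.a.s. $H$ has a loop or has such a cycle $\mathcal C$. Suppose that $H$ is simple, and let $U$ be the set of nodes in neither the core nor the closure. A node of $U$ has degree $d$. Its neighbors in the core are branch nodes, and so lie on $\mathcal C$. It therefore has at least $d-1$ neighbors in $U$.

For $d=3$, we have $U\subseteq B$. Since $H[B]$ is a.a.s. a forest, $U$ is empty. For $d\ge4$, the set $U$ has $o(a)$ nodes and spans at least $3|U|/2$ edges. By (P1), the expected number of $v$-sets that span at least $f=\lceil3v/2\rceil$ edges is at most
$$\binom av\binom{d^2v^2}{f}\left(\frac eM\right)^f\le\left(\frac{Cv}a\right)^{v/2}.$$
The sum over $1\le v\le ca$ tends to zero for small $c$. So again $U$ is a.a.s. empty.

The closure thus contains every branch node of $H$. Add the remaining threads that are not long, one at a time. All the intermediate sets are in $\mathcal T$. The only nodes that can be missed are inner nodes of long threads that were not prescribed. There are at most $hX+rL$ of them, which proves (ii). ∎

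## VI. Characterization of Large Classes of Elementary Trapping Sets

### A. The Number of Tripods

**Lemma 6.** *Consider the structures with a given profile, where $s<a$.*

*(i) If $\nu\to\infty$, almost all of them contain a tripod.*

*(ii) Suppose that $o(a)$ nodes are deficient. If $\nu\to\lambda<\infty$, then $X$ converges to the Poisson law with mean $\lambda$. If $\nu\to\infty$, then $X=(1+o(1))\nu$ for almost all of them.*

*Proof.* (i) We use Lemma 3(ii). Fix a pairing $P$ of the $n=a-s$ branch cells. Choose at least $n/(d+1)$ pairwise nonadjacent cells, and three points in each. Call a chosen cell *marked* if $\ell_i\ge hj$ for every pair $i$ that contains $j$ of its chosen points. A marked cell is the center of a tripod.

First let the $\ell_i$ be independent, with $\Pr(\ell_i\ge k)=z^k$ and $z=s/(s+2m)$. The chosen cells are then marked independently with probability $z^{3h}$. The sum of the $\ell_i$ has mean $s/2$, so it is at most $s$ with probability at least $1/2$. Given the sum, $\ell$ is uniform. Pólya's urn couples the uniform vectors so that they increase with their sum. For the uniform vector with sum $s$, it follows that
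$$\Pr(X=0\mid P)\le2\,(1-z^{3h})^{n/(d+1)}.$$
We check that this tends to zero along subsequences. If $n\ge a/2$, then $z\ge s/(da)$ gives $nz^{3h}\ge c\nu\to\infty$. If $n<a/2$ and $n\to\infty$, then $z\ge1/(2d)$. If $n$ is bounded, then $z\to1$.

(ii) We work in the pairing model, where $\mathbb EX=O(\nu)$. We may thus assume that $\nu$ is bounded away from zero, so that $s\to\infty$. Choose the center, three of its points, and $3h$ ordered and oriented cells of size 2. By (P1), $\mathbb EX\sim\nu$.

Consider the joint factorial moments of $X$ and the numbers of cycles shorter than $g/2$. Disjoint tripods and cycles contribute asymptotically the product of their means. A connected union of two or more distinct ones is of one of three types.

- It has more edges than nodes. The expected number of these is $O(1/a)$.
- It has one cycle and a degree-2 node. The expected number is $O(s/a)$.
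- It is a tree with more than $3h$ degree-2 nodes. The expected number is $O(\nu s/a)$.

If $\nu\to\lambda$, all three are negligible. Then $X$ is asymptotically Poisson and independent of the short cycles. If $\nu\to\infty$, we get $\mathbb EX(X-1)\sim\nu^2$, and Chebyshev's inequality applies. Conditioning on the girth and applying Lemma 3(i) completes the proof. ∎

### B. The Threshold

**Theorem 1.** *Fix $d\ge3$, an even $g\ge6$, and $h\ge2$. As $a\to\infty$, the fraction of $(a,b)$ structures that are $h$-LSSs of a cycle is*
$$e^{-\mu}+o(1),$$
*with $\mu$ as in (1), uniformly over $0\le b<(d-2)a$ with $da-b$ even.*

**Theorem 2.** *Let $d,g,h$ be as in Theorem 1, and let $a\to\infty$.*

*(i) If $\mu$ is bounded, almost all $(a,b)$ structures satisfy $\Delta(H)=hX$. In particular, almost every structure either contains a tripod or is an $h$-LSS of a cycle. If $\mu\to\lambda$, then $\Delta(H)/h$ converges to the Poisson law with mean $\lambda$.*

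*(ii) If $\mu\to\infty$ and $b\le a^{1-\varepsilon}$ for a fixed $\varepsilon>0$, almost all $(a,b)$ structures satisfy $\Delta(H)=(h+o(1))\mu$.*

*Proof of Theorems 1 and 2.* If $\mu$ is bounded, then $b=O(a^{1-1/(3h(d-2))})$. So in both parts of Theorem 2, at most $a^{1-\varepsilon}$ nodes are deficient for some fixed $\varepsilon>0$. It suffices to consider an arbitrary sequence of profiles that satisfy the conclusion of Lemma 4.

By Proposition 2, $|\Delta(H)-hX|\le CL$ a.a.s., where $\mathbb EL=O(\nu s/a)$. If $\mu$ is bounded, then so is $\nu$, and a.a.s. $L=0$. If moreover $\mu\to\lambda$, then $\nu\to\lambda$. In case (ii), $\nu\sim\mu$, and a.a.s. $L=o(\mu)$. Lemmas 3(i) and 6(ii) now give Theorem 2.

For Theorem 1, it suffices to treat sequences along which $b/a$ converges and $\mu\to\lambda\in[0,\infty]$. If $\lambda$ is finite, the fraction tends to $e^{-\lambda}$ by Theorem 2(i). If $\lambda=\infty$, then $\nu\to\infty$ for almost all structures by Lemma 4. The fraction then tends to zero by Lemmas 6(i) and 1. ∎

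**Remark 1.** If $b/a$ is bounded away from zero, then $\mu\to\infty$ for every fixed $h$. Expansions of bounded size, such as paths and lollipops [3] of bounded length, therefore reach only a vanishing fraction of such a class, whichever cycles they start from.

### C. The Length of the Generating Cycle

Let $h=2$. For an LSS structure $H$, let $k(H)$ be the least number of nodes in a cycle of which $H$ is an LSS. In the notation of [1], $H$ is an $\mathrm{LSS}_{2k(H)}$ structure.

**Theorem 3.** *Fix $d\ge3$ and an even $g\ge6$, and let $a\to\infty$ with $\mu$ bounded. Almost all LSS structures of the $(a,b)$ class satisfy*
$$k(H)\ge\frac a{400\,d^2\ln d}.$$
*If $d\ge4$, almost all of them also satisfy $k(H)\le(\alpha_d+o(1))a$.*

*Proof.* By Theorem 1, the fraction of LSS structures is bounded away from zero. We may therefore discard a vanishing fraction of all structures, and use Lemma 3(i). An LSS structure has $X=0$, and a.a.s. $L=0$. The upper bound thus follows from Proposition 2(ii), with $\alpha$ arbitrarily close to $\alpha_d$.

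The lower bound adapts the density argument of Coja-Oghlan *et al.* [17]. Put $j=\lfloor a/(150d^2)\rfloor$, and suppose that $H$ is an LSS of a cycle with $k\le j$ nodes. Each of the first $j$ added nodes has two edges to earlier nodes, and these $2j$ edges are distinct. Since $M\sim da$, (P1) gives each pair weight at most $3/(da)$. The expected number of such configurations is at most
$$(3d)^k\binom aj\left(\frac{d^2}2\,(2dj)^2\,\frac9{d^2a^2}\right)^j\le(3d)^k\left(\frac{18e\,d^2j}a\right)^j\le d^{2k}e^{-j}.$$
The sum over $k\le a/(400d^2\ln d)$ tends to zero. ∎

**Remark 2.** For $d=3$, counting edges gives $(3a-b)/2\ge k+2(a-k)$. Hence $(a+b)/2\le k(H)\le a$ for every LSS structure.

Table I lists the results for the variable degrees considered in [1].

**TABLE I.** Parameters of the LSS property ($h=2$), for any fixed girth.

| $d$ | $\mu$ | Threshold for $b$ | $\alpha_d$ |
|---|---|---|---|
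| 3 | $(2/3)^6\,b^6/a^5$ | $a^{5/6}$ | – |
| 4 | $4(3/8)^6\,b^{12}/a^{11}$ | $a^{11/12}$ | $1/5$ |
| 5 | $10(24/125)^6\,b^{18}/a^{17}$ | $a^{17/18}$ | $\approx0.082$ |
| 6 | $20(5/54)^6\,b^{24}/a^{23}$ | $a^{23/24}$ | $\approx0.043$ |

## VII. Conclusion

In this paper, we determined the asymptotic fraction of LSS structures in every $(a,b)$ class, for fixed variable degree and girth. Almost all structures are LSSs of cycles when $b=o(a^{1-1/(6(d-2))})$. At this order of $b$, a Poisson number of tripods appears, and above it almost all structures are NA. The girth has no effect on the limit. Even below the threshold, the generating cycle typically contains a constant fraction of the variable nodes, so the shortness of the cycles in the tables of [1] does not persist in large classes.

The results come with no rate of convergence, and should not be used as estimates for the small classes of [1]. We leave open the gap of order $\ln d$ in Theorem 3, and whether Theorem 1 remains true when the cycle is required to be chordless.

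## References

[1] M. Karimi and A. H. Banihashemi, "On characterization of elementary trapping sets of variable-regular LDPC codes," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1308.1259.

[2] Y. Hashemi and A. H. Banihashemi, "On characterization and efficient exhaustive search of elementary trapping sets of variable-regular LDPC codes," *IEEE Commun. Lett.*, vol. 19, 2015.

[3] Y. Hashemi and A. H. Banihashemi, "New characterization and efficient exhaustive search algorithm for elementary trapping sets of variable-regular LDPC codes," arXiv:1510.04954.

[4] A. Dehghan and A. H. Banihashemi, "Asymptotic average multiplicity of structures within different categories of trapping sets, absorbing sets and stopping sets in random regular and irregular LDPC code ensembles," arXiv:1705.06798.

[5] B. Bollobás, T. I. Fenner, and A. M. Frieze, "Hamilton cycles in random graphs of minimal degree at least $k$," in *A Tribute to Paul Erdős*, Cambridge Univ. Press, 1990.

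[6] R. W. Robinson and N. C. Wormald, "Almost all cubic graphs are Hamiltonian," *Random Struct. Algorithms*, vol. 3, 1992; "Almost all regular graphs are Hamiltonian," *ibid.*, vol. 5, 1994.

[7] S. Janson, "Random regular graphs: Asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[8] H. Garmo, "The asymptotic distribution of long cycles in random regular graphs," *Random Struct. Algorithms*, vol. 15, 1999.

[9] R. W. Robinson and N. C. Wormald, "Hamilton cycles containing randomly selected edges in random regular graphs," *Random Struct. Algorithms*, vol. 19, 2001.

[10] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, 1980.

[11] L. Federico and R. van der Hofstad, "Critical window for connectivity in the configuration model," *Combin. Probab. Comput.*, vol. 26, 2017; arXiv:1603.03254.

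[12] B. Bollobás, "The asymptotic number of unlabelled regular graphs," *J. London Math. Soc.*, vol. 26, 1982.

[13] B. D. McKay and N. C. Wormald, "Automorphisms of random graphs with specified vertices," *Combinatorica*, vol. 4, 1984.

[14] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 60, 2024; arXiv:2109.06009.

[15] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999.

[16] J. Balogh and B. G. Pittel, "Bootstrap percolation on the random regular graph," *Random Struct. Algorithms*, vol. 30, 2007.

[17] A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman, "Contagious sets in expanders," Proc. *ACM-SIAM Symp. Discrete Algorithms*, 2015; arXiv:1306.2465.
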